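# Precision of tropical polyhedra on wide ReLU neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goubault, Palumby, Putot, Rustenholz and Sankaranarayanan abstract ReLU layers by tropical polyhedra, and refine the result by subdividing the inputs. We determine how the precision of this analysis depends on the width. For a random network with $m$ inputs and one hidden layer of $n$ neurons, the output range has order $\sqrt n$, whereas every single-neuron convex relaxation returns order at least $n$. For fixed $m\ge5$, we show that the tropical polyhedron returns order $n^{1-1/m}$ and its enclosing zone $n^{1-1/(m+1)}$. Subdivisions improve the former to $n^{1-2/m}$, and no tropical polyhedron does better. We give matching upper and lower bounds for every $m$ and every number of subdivisions. We also show that an affine function can be maximized over the non-convex tropical abstraction of a layer in polynomial time. The proofs identify the abstractions with classes of Lipschitz and convex functions of the weights. They include the exact order $\sqrt{n\log n}$ for Rademacher sums of convex Lipschitz functions in the critical dimension four.

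## 1 Introduction and related work

Range analysis bounds the outputs of a neural network over a box of inputs. Most scalable analyzers replace each ReLU by a convex set, and the errors made at different neurons add up. Goubault et al. [1] place the approximation elsewhere. They enclose the graph of an affine layer in a zone, regard this zone as a tropical polyhedron, and apply ReLU exactly. They refine the result by taking a tropical convex hull over a subdivision of the input box.

Is this a good exchange? It is justified in [1] on small examples, and large random layers serve there only to measure running times. We ask what happens to the precision as the layer gets wide. A wide layer with few inputs contains many neurons with almost equal weight vectors, and a zone records that they move together. As a result, the tropical analysis gains a power of the width over all single-neuron convex relaxations.

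**Example 1 (Running example).** Let $\sigma(t)=\max(t,0)$, $x\in[-1,1]$, and
$$y_1=\sigma\big((1-\delta)x+\tfrac12\big),\qquad y_2=\sigma(x),\qquad y_3=\sigma\big((1+\delta)x-\tfrac12\big).$$
Take $\delta=0$ for now. The maximum of $f=-y_1+2y_2-y_3$ is $0$. The graph of the affine layer is a zone, so the tropical abstraction is exact. But the point $y=(\frac12,\frac12,0)$, where $f=\frac12$, is allowed by every single-neuron convex relaxation. It is also allowed by the zone enclosing the tropical polyhedron.

The table gives the order of the expected output bound for a random network with $m$ inputs, $n$ hidden neurons and output weights $\pm1$. The first three rows use no subdivision.

| Abstraction | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m\ge5$ |
|---|---|---|---|---|---|
| Best single-neuron convex | $n$ | $n$ | $n$ | $n$ | $n$ |
| Enclosing zone | $\sqrt{n\log n}$ | $n^{2/3}$ | $n^{3/4}$ | $n^{4/5}$ | $n^{1-1/(m+1)}$ |
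| Tropical polyhedron | $\sqrt n$ | $\sqrt{n\log n}$ | $n^{2/3}$ | $n^{3/4}$ | $n^{1-1/m}$ |
| Tropical, fully subdivided | $\sqrt n$ | $\sqrt n$ | $\sqrt n$ | $\sqrt{n\log n}$ | $n^{1-2/m}$ |
| Exact | $\sqrt n$ | $\sqrt n$ | $\sqrt n$ | $\sqrt n$ | $\sqrt n$ |

**Contributions.** After the definitions of Section 2, we proceed as follows.

- Section 3 identifies the tropical abstraction with the Lipschitz functions of the weight vectors, and its subdivision limit with the convex Lipschitz functions. It also gives a polynomial-time algorithm for checking affine properties on the tropical abstraction of one layer. In [1], this check is left to a future MILP encoding.
- Section 4 establishes the table, for every number of subdivisions.
- Section 5 compares these rates with those of multi-neuron relaxations, and bounds the possible gain when there are many inputs.

**Related work.** Zones and tropical polyhedra were introduced as abstract domains in [2] and [3]. Viewing a zone as a polytope of Lipschitz functions is standard, see e.g. [4]. Tropical hulls of classical polyhedra are studied in [5].

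Single-neuron convex relaxations include the triangle relaxation [6], the methods it subsumes [7], and its multivariate tightening [8]. Relaxations of groups of neurons appear in [9,10]. Their limits have been studied through expressivity results [11,12] and error bounds for linear relaxations of random networks [13]. We know of no previous rate in the width for zones or tropical polyhedra.

For Lipschitz functions, the rates we need are those of optimal matching, due to Dudley [14] and to Ajtai, Komlós and Tusnády [15]. Our chaining argument and multiscale lower bound follow Talagrand's treatment of these results [16].

For convex Lipschitz functions, Bronshtein's entropy estimate [17] gives the right upper bound when $m\ne4$, but only $\sqrt n\log n$ when $m=4$. Logarithmic losses at this dimension also appear in bounds for smooth classes [18] and for convex regression [19]. To our knowledge, the exact order at $m=4$ is new, as is the sharp interpolation between the Lipschitz and convex classes. Our tool is an $L^2$ comparison with Moreau envelopes [20]. It is related to Minty's parametrization [21] and to the use of parallel bodies in entropy estimates for convex sets [17].

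## 2 Preliminaries and notations

### 2.1 Zones and tropical polyhedra

A *zone* is defined by constraints $v_p-v_q\le\Delta_{pq}$, where an extra variable $v_0=0$ encodes interval bounds. The smallest zone containing a bounded set $A$, written $\operatorname{zone}(A)$, has $\Delta_{pq}=\sup_A(v_p-v_q)$. These bounds satisfy the triangle inequality. Hence any assignment of some of the variables, including $v_0$, that respects the constraints between them extends to a point of the zone by
$$v_p=\min_{q\text{ assigned}}(v_q+\Delta_{pq}).\tag{1}$$

The *tropical convex hull* $\operatorname{tconv}(A)$ consists of the coordinatewise maxima $\max_k(\lambda_k+v^k)$ of finitely many $v^k\in A$, with $\max_k\lambda_k=0$. Bounded tropical polyhedra are the hulls of finite sets. Bounded zones are examples [1, Prop. 1].

### 2.2 ReLU layers and their abstractions

For $x\in B=[-1,1]^m$ and $1\le i\le n$, let $h_i(x)=w_i\cdot x+b_i$ and $y_i(x)=\sigma(h_i(x))$. The output is $f=\sum_ic_iy_i$. An abstraction is a set $A$ containing the graph $G=\{(x,y(x)):x\in B\}$. It certifies the upper bound
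$$U(A)=\sup_{(x,y)\in A}\ \sum_ic_iy_i .$$

Cut each side of $B$ into $N$ equal parts. Let $C_N$ be the set of centers of the resulting cells $B_a=a+B/N$. Let $Z_a$ be the smallest zone containing $\{(x,h(x)):x\in B_a\}$, and let $T_a$ be its image under $(x,h)\mapsto(x,\sigma(h))$. We study
$$D_N=\bigcup_{a\in C_N}T_a,\qquad P_N=\operatorname{tconv}(D_N),\qquad P_\infty=\operatorname{tconv}(G).$$
The set $P_1=D_1$ is the zone-based tropical abstraction of [1], and $P_N$ is its subdivided version [1, Sect. 5]. The disjunction $D_N$ keeps the cells apart. The linear programming check of [1, Sect. 4] optimizes over the enclosing zone.

A *single-neuron convex relaxation* on a cell imposes, separately for each $i$, that $(x,y_i)$ lie in a convex set containing the graph of $y_i$ over that cell. The *triangle relaxation* requires $x\in B_a$, and that $(h_i(x),y_i)$ lie in the convex hull of the graph of $\sigma$ over $h_i(B_a)$. We write $S_N$ for the union of the triangle relaxations of the cells.

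### 2.3 Random networks

We draw the $(w_i,b_i)$ uniformly in $[-1,1]^{m+1}$ and the $c_i$ uniformly in $\{-1,1\}$, all independently, with $n\ge2$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants depending only on $m$. We write $|\cdot|$ for the Euclidean norm, and set
$$r_d(n)=\begin{cases}\sqrt n&\text{if }d<2,\\ \sqrt{n\log n}&\text{if }d=2,\\ n^{1-1/d}&\text{if }d>2.\end{cases}$$

We use the contraction principle [22, Lemma 26.9]: for a bounded $T\subset\mathbb R^n$ and 1-Lipschitz functions $\rho_i$,
$$\mathbb E\sup_{t\in T}\sum_ic_i\rho_i(t_i)\le\mathbb E\sup_{t\in T}\sum_ic_it_i.\tag{2}$$

## 3 Tropical abstractions as classes of functions

### 3.1 From zones to Lipschitz and convex functions

An input $x$ acts on the weight vectors through the linear function $w\mapsto x\cdot w$. Each tropical abstraction amounts to admitting some non-linear functions as inputs. For $\varphi:\mathbb R^m\to\mathbb R$, define
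$$\pi(\varphi)=\Big(\big(\varphi(e_j)\big)_{j\le m},\ \big(\sigma(\varphi(w_i)+b_i)\big)_{i\le n}\Big),$$
where $e_1,\dots,e_m$ is the standard basis. We consider three classes:

- $L_a$, for $a\in C_N$, consists of the functions $a\cdot w+g(w)$ with $|g(w)-g(w')|\le\|w-w'\|_1/N$.
- $F_N$ consists of the functions $\varphi=\max_{a\in C}\varphi_a$ with $\varphi(0)=0$, where $\emptyset\ne C\subseteq C_N$ and $\varphi_a\in L_a$.
- $F_\infty$ consists of the convex functions that vanish at $0$ and are 1-Lipschitz for $\|\cdot\|_1$.

In particular, $F_1$ is the class of all functions that vanish at $0$ and are 1-Lipschitz for $\|\cdot\|_1$.

**Proposition 1 (Functional description).** *We have $T_a=\pi(\{\varphi\in L_a:\varphi(0)=0\})$. For $1\le N\le\infty$, we have $P_N=\pi(F_N)$ and $F_\infty\subseteq F_N\subseteq F_1$. Moreover, $P_\infty=\bigcap_{N<\infty}P_N$.*

The proof is in Appendix A.

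**Example 2 (Running example).** Let now $\delta>0$. On $P_1$, the values $\varphi(1\pm\delta)$ are within $\delta$ of $x=\varphi(1)$, so $U(P_1)\le2\delta$. What matters is that the weights are close, even though the biases are far apart.

The affine layer satisfies $2h_2=h_1+h_3$. In the subdivision limit, convexity of $\varphi$ recovers $2h_2\le h_1+h_3$. The function $\varphi(w)=\sigma(w-1)$ shows that the reverse inequality is never recovered. This explains the one-sided effect of subdivisions observed in [1, Sect. 5].

### 3.2 Checking affine properties

Although $T_a$ is not convex, there is no need to replace it by its enclosing zone.

**Proposition 2 (Exact optimization).** *For any rational layer, the maximum of a rational function $\alpha\cdot x+\sum_ic_iy_i$ over $T_a$ can be computed in time polynomial in $m$, $n$ and the bit size of the data.*

*Proof.* We use Topkis's argument for partial maximization on a lattice [23]. Let $I=\{i:c_i>0\}$. For $S\subseteq I$, put
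$$\Psi(S,x,h)=\alpha\cdot x+\sum_{i\in S}c_ih_i+\sum_{i\notin I}c_i\sigma(h_i),\qquad \Phi(S)=\max_{(x,h)\in Z_a}\Psi(S,x,h).$$
The required maximum is $\max_S\Phi(S)$. Each $\Phi(S)$ is the value of a linear program, since $c_i\le0$ outside $I$.

Let $v,v'\in Z_a$ be maximizers for $S,S'$. Their coordinatewise maximum and minimum belong to the zone, and
$$\Psi(S\cup S',v\vee v')+\Psi(S\cap S',v\wedge v')\ge\Psi(S,v)+\Psi(S',v').$$
Indeed, each coordinate contributes equally to both sides, except for the $i$ lying in exactly one of $S,S'$. Those contribute $c_i\max(h_i,h_i')$ on the left, and $c_ih_i$ or $c_ih_i'$ on the right. So $-\Phi$ is submodular, and can be minimized in polynomial time [24]. ∎

Thus $U(P_1)$ is computable in polynomial time, and $U(D_N)$ by $N^m$ such computations.

## 4 Precision on wide networks

### 4.1 Output bounds

**Theorem 1.** *Fix $m\ge1$. Uniformly in $n\ge2$ and $N\ge1$:*

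*(a) $\mathbb E\,U(G)\asymp\sqrt n$ and $\mathbb E\,U(S_N)\asymp\sqrt n+n/N^2$. The latter lower bound holds for any single-neuron convex relaxation of the cells.*

*(b) $\mathbb E\,U(\operatorname{zone}(P_N))\asymp\mathbb E\,U(\operatorname{zone}(G))\asymp r_{m+1}(n)$.*

*(c) $\mathbb E\,U(D_N)\asymp\sqrt n+r_m(n)/N$.*

*(d) $\mathbb E\,U(P_N)\asymp r_{m/2}(n)+r_m(n)/N$, including for $N=\infty$.*

The upper bounds are proved in Appendix C and the lower bounds in Appendix D.

Without subdivision, the tropical bound has order $r_m(n)$. By (b), passing to the enclosing zone costs exactly one input dimension, because the zone also needs the biases to be close. Subdivisions cannot repair this loss, whereas Proposition 2 avoids it.

Every tropical polyhedron containing $G$ contains $P_\infty$. So tropical polyhedra can attain the true order of the output range if and only if $m\le3$. For $m=1,2,3$, this takes respectively $N\asymp1$, $\sqrt{\log n}$ and $n^{1/6}$, against $n^{1/4}$ for the triangle relaxation.

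For $m\ge5$, the tropical bound stops improving at $N\asymp n^{1/m}$, when there are about as many cells as neurons. This is also where the subdivided triangle relaxation catches up with it.

### 4.2 Rademacher sums of almost convex functions

Part (d) rests on a statement that involves no network.

**Theorem 2.** *For $1\le N\le\infty$,*
$$\mathbb E\sup_{\varphi\in F_N}\sum_{i=1}^nc_i\varphi(w_i)\asymp r_{m/2}(n)+\frac{r_m(n)}N .$$
*In particular, the order for convex 1-Lipschitz functions on $[-1,1]^4$ vanishing at $0$ is $\sqrt{n\log n}$.*

It is proved together with Theorem 1. Covering numbers lose a factor $\sqrt{\log n}$ in the critical dimensions. For Lipschitz functions in the plane, Talagrand avoids this loss by embedding them in a Sobolev ellipsoid. Convex functions may have creases, so they do not lie in the corresponding second-order ellipsoid. We show that they form a Lipschitz image of a subset of it.

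Here is the idea. The Moreau envelope $u^\varphi(z)=\min_w\big(\varphi(w)+\frac12|z-w|^2\big)$ of a convex $\varphi$ has a 1-Lipschitz gradient. Also $\varphi(w)\ge u^\varphi(z)-\frac12|z-w|^2$, with equality at $z=w+\nabla\varphi(w)$. So, for two convex functions and almost every $w$,
$$\varphi(w)-\psi(w)\le(u^\varphi-u^\psi)\big(w+\nabla\varphi(w)\big).$$
The map $w\mapsto w+\nabla\varphi(w)$ does not decrease distances. Therefore the $L^2$ distance between the envelopes controls that between the functions.

For finite $N$, first-order corrections of size $1/N$ are needed. Let $W_s^d$ be the ball of radius $M$ in the Sobolev space $W^{s,\infty}([-3,3]^d)$, where $M$ is a large enough constant depending on $m$. Thus $W_1^d$ consists of bounded Lipschitz functions, and $W_2^d$ of those whose gradient is also Lipschitz.

**Proposition 3 (Smooth parametrization).** *Let $N<\infty$ and $J=(m+1)^m$. One can associate with each $\varphi\in F_N$ functions $u^\varphi\in W_2^m$ and $\ell_1^\varphi,\dots,\ell_J^\varphi\in W_1^m$ so that, for all $\varphi,\psi\in F_N$ and $p\in\{2,\infty\}$,*
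$$\|\varphi-\psi\|_{L^p(B)}\lesssim\|u^\varphi-u^\psi\|_{L^p(2B)}+\frac1N\sum_{j=1}^J\|\ell_j^\varphi-\ell_j^\psi\|_{L^p(2B)}.$$

The proof is in Appendix B.

## 5 Comparisons and limits of the analysis

**Multi-neuron relaxations.** Let $M_k$ be the set of $(x,y)$ such that, for every group $I$ of at most $k$ neurons, $(x,y_I)$ lies in the convex hull of the graph of $y_I$ over $B$. This is the tightest convex relaxation built from groups of $k$ neurons. The methods of [9,10] relax it further.

**Proposition 4.** *For $m\ge2$ and $k\ge1$, we have $\mathbb E\,U(M_k)\gtrsim n^{1-2/m}/k^2$.*

The proof is in Appendix E. Combined with Theorem 1, it shows that for $m\ne4$, fixed $k$ and $N\ge n^{1/m}$, the set $M_k$ improves on $P_N$ by at most a constant factor in expectation. For $m=4$, the factor is $O(\sqrt{\log n})$.

**Many inputs.** The constants above depend on $m$. The next estimate is uniform in $m$. It shows that an unbounded gain of $P_1$ over intervals requires $(\log n)/m\to\infty$.

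**Proposition 5.** *For all $m$ and $n$, we have $\mathbb E\,U(P_1)\ge m\,n^{1-1/m}/(16e)$, while interval analysis gives an expected bound of at most $mn/2$.*

*Proof.* The interval bound is at most $f(0)+\sum_i\|w_i\|_1$, whose mean is $mn/2$.

Let $\varphi\in F_1$ be the $\ell_1$ distance to $\{0\}\cup\{w_j:c_j=-1\}$. By Proposition 1,
$$U(P_1)\ge f(0)+\sum_{i:\ c_i=1,\ b_i\ge0}\varphi(w_i).$$
An $\ell_1$ ball of radius $t=(m/e)(2n)^{-1/m}$ has probability at most $t^m/m!\le1/(2n)$. So, given $c_i=1$ and $b_i\ge0$, we have $\varphi(w_i)\ge t$ with probability at least $1/2$. Hence $\mathbb E\,U(P_1)\ge nt/8$. ∎

## 6 Conclusion and future work

The tropical abstraction of a ReLU layer replaces linear functions of the weights by Lipschitz functions, and subdivision shrinks these to convex functions. This gives the precision on wide random layers up to constant factors, with critical input dimensions two and four. It also shows that keeping the non-convex polyhedron, instead of its enclosing zone, gains an unbounded factor at polynomial cost.

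Our results concern one hidden layer with independent weights, and the constants are not optimized. They suggest trying the analysis on wide controllers with few state variables. Trained networks, deeper networks and the complexity of optimizing over $P_N$ for $N>1$ are not treated here.

## A Proof of Proposition 1

Index the variables by the family $V=(0,e_1,\dots,e_m,w_1,\dots,w_n)$, setting $v_0=0$, $v_{e_j}=x_j$ and $v_{w_i}=h_i-b_i$. On the graph of the affine layer, $v_p=p\cdot x$. So $Z_a$ is given by
$$v_p-v_q\le\max_{x\in B_a}(p-q)\cdot x=a\cdot(p-q)+\|p-q\|_1/N\qquad(p,q\in V).$$
Every $\varphi\in L_a$ with $\varphi(0)=0$ restricts to a solution. Conversely, a solution is the restriction of the function
$$w\mapsto\min_{q\in V}\big(v_q+a\cdot(w-q)+\|w-q\|_1/N\big),$$
which belongs to $L_a$. This describes $T_a$.

If $\max_k\lambda_k=0$, then $\pi(\max_k(\lambda_k+\varphi_k))=\max_k(\lambda_k+\pi(\varphi_k))$. Each $L_a$ is stable under maxima and addition of constants. Writing $\varphi_a=\varphi_a(0)+(\varphi_a-\varphi_a(0))$, we obtain $P_N=\pi(F_N)$ for finite $N$.

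By the same identity, $P_\infty$ is the image of the finite maxima of affine functions with slopes in $B$, subject to vanishing at $0$. These belong to $F_\infty$. Any $\varphi\in F_\infty$ agrees on $V$ with one of them, obtained by choosing a supporting affine function at each point of $V$. So $P_\infty=\pi(F_\infty)$.

Grouping the supporting affine functions of $\varphi\in F_\infty$ by the cell of their slope gives $F_\infty\subseteq F_N$. The inclusion $F_N\subseteq F_1$ follows from $\|a\|_\infty+1/N\le1$.

Finally, suppose that a point equals $\pi(\varphi_N)$ with $\varphi_N\in F_N$ for every $N$. A subsequence of $(\varphi_N)$ converges locally uniformly to some $\varphi\in F_1$. For each $w$, there is $a_N\in B$ with
$$\varphi_N(w')\ge\varphi_N(w)+a_N\cdot(w'-w)-\|w'-w\|_1/N\quad\text{for all }w'.$$
In the limit, $\varphi$ has a subgradient at every point, so $\varphi\in F_\infty$. ∎

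## B Proof of Proposition 3

Let $\varepsilon=\sqrt m/N$. Write $\varphi=\max_{a\in C}\varphi_a$ with $\varphi_a(w)=a\cdot w+g_a(w)$. Each $g_a$ is $\varepsilon$-Lipschitz for the Euclidean norm. Let $a(w)$ be the first index attaining the maximum at $w$.

**Step 1: the smooth part.** Put
$$\tilde\varphi(w)=\sup_{w'}\Big(\varphi(w')+a(w')\cdot(w-w')-\tfrac14|w-w'|^2\Big)-\varepsilon^2 .$$
Taking $w'=w$ gives $\tilde\varphi\ge\varphi-\varepsilon^2$. We also have $\varphi(w)\ge\varphi(w')+a(w')\cdot(w-w')-\varepsilon|w-w'|$ and $\varepsilon t\le t^2/4+\varepsilon^2$, so $\tilde\varphi\le\varphi$.

The function $\tilde\varphi+\frac14|\cdot|^2$ is a supremum of affine functions. Hence $H=\tilde\varphi+\frac12|\cdot|^2$ is $\frac12$-strongly convex, and its convex conjugate $H^*$ has a 2-Lipschitz gradient. Define $u=u^\varphi$ by
$$u(z)=\min_w\big(\tilde\varphi(w)+\tfrac12|z-w|^2\big)=\tfrac12|z|^2-H^*(z).$$
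Its Hessian lies between $-\mathrm{Id}$ and $\mathrm{Id}$ almost everywhere, so $\nabla u$ is 1-Lipschitz. Since $\varphi$ is $\sqrt m$-Lipschitz, $\varphi-m/2-\varepsilon^2\le u\le\varphi$. It follows that $u\in W_2^m$. Moreover,
$$u(w+a')\le\varphi(w)+\tfrac12|a'|^2\qquad\text{for all }w,a'\in\mathbb R^m.\tag{3}$$

**Step 2: the corrections.** For $a\in C$ and $w,a'\in\mathbb R^m$, the Lipschitz bound on $g_a$ gives
$$\varphi_a(w+a'-a)+\tfrac12|a|^2\le\varphi(w)+\tfrac12|a'|^2-\tfrac12|a'-a|^2+\varepsilon|a'-a|.\tag{4}$$
Define
$$q_a(z)=\varphi_a(z-a)+\tfrac12|a|^2-u(z)=a\cdot z-u(z)+g_a(z-a)-\tfrac12|a|^2 .$$
For $a'=z-w$, the right side of (4) is at most $\tilde\varphi(w)+\frac12|z-w|^2+\frac32\varepsilon^2$. Minimizing over $w$ yields $q_a\le\frac32\varepsilon^2$ everywhere.

Suppose that $q_a(z)\ge0$ and $v=a-\nabla u(z)\ne0$. Then
$$\tfrac32\varepsilon^2\ge q_a(z+\varepsilon v/|v|)\ge\varepsilon|v|-\tfrac12\varepsilon^2-\varepsilon^2,$$
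so $|v|\le3\varepsilon$. Thus $|\nabla q_a|\le4\varepsilon$ almost everywhere on $\{q_a>0\}$, and $\sigma(q_a)$ is $4\varepsilon$-Lipschitz on $\mathbb R^m$.

Color the grid $C_N$ with $J$ colors, according to the residues of the grid indices modulo $m+1$. Distinct centers of the same color are at distance at least $2(m+1)/N>2\varepsilon$. Set
$$\ell_j^\varphi=N\max_{a\in C\text{ of color }j}\sigma(q_a),\qquad E_j^\varphi=u+\ell_j^\varphi/N,$$
where an empty maximum is $0$. Then $\ell_j^\varphi$ is $4\sqrt m$-Lipschitz and bounded by $3m/2$, so it belongs to $W_1^m$.

**Step 3: comparison.** By (3), (4) and the separation of centers of equal color, every $a'\in C_N$ of color $j$ satisfies
$$E_j^\varphi(w+a')\le\varphi(w)+\tfrac12|a'|^2,\qquad\text{with equality if }a'=a(w).\tag{5}$$

Let $R_j$ be the set of $w\in B$ for which $a(w)$ has color $j$, and let $\Theta(w)=w+a(w)$. This map is injective on $R_j$. Otherwise $\Theta(w)=\Theta(w')$ with $a(w)\ne a(w')$, and (4) with $a'=a(w)$ and $a=a(w')$ gives
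$$\varphi(w')+\tfrac12|a(w')|^2<\varphi(w)+\tfrac12|a(w)|^2.$$
Exchanging $w$ and $w'$ gives a contradiction. Being an injective piecewise translation, $\Theta$ maps $R_j$ onto a subset of $2B$ and preserves Lebesgue measure.

Now apply the equality in (5) to $\varphi$ and the inequality to $\psi$, with the same $a'=a(w)$. For $w\in R_j$, this gives
$$\varphi(w)-\psi(w)\le(E_j^\varphi-E_j^\psi)(\Theta(w)).$$
Hence $\|\sigma(\varphi-\psi)\|_{L^p(B)}\le\sum_j\|E_j^\varphi-E_j^\psi\|_{L^p(2B)}$. Exchanging $\varphi$ and $\psi$ completes the proof. ∎

## C Proof of the upper bounds in Theorems 1 and 2

In the two lemmas below, $d\in\{m,m+1\}$, the $\xi_i$ are independent and uniform in $[-1,1]^d$, and $K=\lfloor\log_2n\rfloor$.

Call a sequence $(\mathcal A_k)_{k\ge0}$ of partitions of a class $F$ *admissible* if $\mathcal A_0=\{F\}$, each partition refines the previous one, and $\log|\mathcal A_k|\lesssim2^k$. Let $\operatorname{diam}_p(k,\varphi)$ be the $L^p$ diameter of the part of $\mathcal A_k$ containing $\varphi$. Diameters are measured on $[-2,2]^d$ for $W_s^d$, and on $B$ for $F_N$. The *cost* of the sequence is
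$$\Gamma=\sup_{\varphi\in F}\sum_{k=0}^K\Big(\sqrt{n2^k}\operatorname{diam}_2(k,\varphi)+2^k\operatorname{diam}_\infty(k,\varphi)\Big).$$

**Lemma 1.** *If $F$ has an admissible sequence of cost $\Gamma$, then $\mathbb E\sup_{\varphi\in F}\sum_ic_i\varphi(\xi_i)\lesssim\Gamma$.*

*Proof.* Write $X(\varphi)=\sum_ic_i\varphi(\xi_i)$. Choose a representative in each part, and let $\varphi_k$ represent the part of $\mathcal A_k$ containing $\varphi$. Then $\mathbb EX(\varphi_0)=0$ and $|X(\varphi-\varphi_K)|\le n\operatorname{diam}_\infty(K,\varphi)\le2\Gamma$.

There are at most $|\mathcal A_k|$ increments $g=\varphi_k-\varphi_{k-1}$, and each satisfies $\|g\|_p\le\operatorname{diam}_p(k-1,\varphi)$. By Bernstein's inequality,
$$|X(g)|\lesssim\sqrt{nt2^k}\,\|g\|_2+t2^k\|g\|_\infty$$
except with probability $2e^{-t2^k}$. For $t$ above a constant, a union bound over all increments and all $k$ shows that $\sup_\varphi X(\varphi-\varphi_0)\lesssim t\Gamma$ except with probability $O(e^{-t})$. Integrating in $t$ concludes. ∎

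**Lemma 2.** *For $s\in\{1,2\}$, the class $W_s^d$ has an admissible sequence of cost $\lesssim r_{d/s}(n)$.*

*Proof.* By [25], $W_s^d$ is covered by $\exp(O(\eta^{-d/s}))$ uniform balls of radius $\eta$. Taking $\eta=2^{-ks/d}$ and successive common refinements gives an admissible sequence with $\operatorname{diam}_\infty(k,\cdot)\lesssim2^{-ks/d}$. Summing geometric series bounds the second part of the cost in all cases, and the first part when $d\ne2s$.

For $d=2s$ we use Talagrand's ellipsoid theorem [16, Sect. 4.1]. It states that an ellipsoid in Hilbert space, with semi-axes $\alpha_i$, has an increasing sequence of partitions with $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$ such that, for a universal constant $C$,
$$\sup_u\sum_{k\ge0}2^k\operatorname{diam}(k,u)^2\le C\sup_{\eta>0}\eta^2\,\#\{i:\alpha_i\ge\eta\}.$$

Multiply the functions of $W_s^d$ by a fixed smooth cutoff, equal to $1$ on $[-2,2]^d$ and supported in $(-3,3)^d$. The Fourier coefficients of the products satisfy $\sum_{\nu\in\mathbb Z^d}(1+|\nu|^2)^s|\hat u(\nu)|^2\lesssim1$. This ellipsoid has $O(\eta^{-d/s})=O(\eta^{-2})$ semi-axes of length at least $\eta$.

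Pull its partitions back to $W_s^d$ and refine them by the previous ones. Then $\sum_k2^k\operatorname{diam}_2(k,u)^2\lesssim1$. By Cauchy–Schwarz, the first part of the cost is $\lesssim\sqrt{n(K+1)}$. ∎

**Theorem 2 and part (d).** For finite $N$, partition $F_N$ at level $k$ according to the parts containing $u^\varphi,\ell_1^\varphi,\dots,\ell_J^\varphi$. This sequence is admissible. By Proposition 3 and Lemma 2, its cost is $\lesssim r_{m/2}(n)+r_m(n)/N$. Lemma 1 gives the upper bound of Theorem 2, and the case $N=\infty$ follows from $F_\infty\subseteq F_N$. Proposition 1 and (2), with $\rho_i(t)=\sigma(t+b_i)$, give (d).

**Part (c).** Points of $D_N$ come from functions $a\cdot w+g(w)/N$ with $a\in B$ and $g\in F_1$. By (2) and the case $N=1$ above,
$$\mathbb E\,U(D_N)\lesssim\mathbb E\Big\|\sum_ic_iw_i\Big\|_1+\frac{r_m(n)}N\lesssim\sqrt n+\frac{r_m(n)}N .$$

**Part (b).** We have $\operatorname{zone}(G)\subseteq\operatorname{zone}(P_N)\subseteq\operatorname{zone}(P_1)$. By Proposition 1, the zone constraints
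$$0\le y_i\le m+1,\qquad |y_i-y_j|\le\|(w_i,b_i)-(w_j,b_j)\|_1$$
hold on $P_1$, hence on $\operatorname{zone}(P_1)$. By Lipschitz extension, any such $y$ has the form $y_i=g(w_i,b_i)$ with $g\in W_1^{m+1}$. Lemmas 1 and 2 give the bound $r_{m+1}(n)$.

**Part (a).** By (2), $\mathbb E\,U(G)\le\mathbb E\|\sum_ic_iw_i\|_1\le m\sqrt n$.

On a cell where $h_i$ keeps its sign, the triangle relaxation of neuron $i$ is exact. On any other cell, $|h_i|\le2m/N$ and the error is at most $2m/N$. So on $S_N$,
$$|y_i-y_i(x)|\le\rho(h_i(x)),\qquad\text{where }\rho(t)=\sigma(4m/N-|t|).$$
Since $b_i$ has density at most $1/2$, we have $\mathbb E\rho(h_i(x))\le8m^2/N^2$. Symmetrization and (2) then give
$$\mathbb E\,U(S_N)-\mathbb E\,U(G)\le\mathbb E\sup_{x\in B}\sum_i\rho(h_i(x))\le8m^2n/N^2+2m\sqrt n.\qquad∎$$

## D Proof of the lower bounds in Theorems 1 and 2

We use the consequence $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}$ of Hölder's inequality.

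**Part (a).** The difference $f(e_1)-f(0)$ is a sum of $n$ independent copies of a bounded, symmetric variable of positive variance. So
$$\mathbb E\,U(G)\ge\mathbb E\max(f(0),f(e_1))=\tfrac12\mathbb E|f(e_1)-f(0)|\gtrsim\sqrt n.$$
This bound passes to all abstractions, and linear functions give the same bound in Theorem 2. We may therefore assume from now on that $n$ is large in terms of $m$.

At the center $a$ of a cell, a single-neuron convex relaxation allows the value $y_i(a)$. It also allows the average of the two values $y_i(a\pm e_1/N)$, which exceeds $y_i(a)$ by
$$\gamma_i=\tfrac12\sigma\big(|w_{i1}|/N-|h_i(a)|\big).$$
Choosing the average exactly when $c_i=1$ gives an expected objective $\frac n2\mathbb E\gamma_1$. Given $w_i$ with $\|w_i\|_1\le\frac12$, the variable $h_i(a)$ has density $\frac12$ on $[-\frac12,\frac12]$, so $\gamma_i$ has conditional mean $w_{i1}^2/(4N^2)$. This gives the term $n/N^2$.

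The remaining bounds come from one construction.

**Lemma 3.** *Let $Q\subset\mathbb R^d$ be a cube and $s\in\{1,2\}$. Independently of the signs $c_i$, mark each index $i$ independently with probability $p>0$, and give each marked index an independent uniform point $\xi_i\in Q$. Let $\mathcal B_s(Q)$ be the set of smooth $g$ supported in $Q$ with $|\nabla^sg|\le1$. Then, for large $n$ and with constants depending on $d,Q,p$,*
$$\mathbb E\sup_{g\in\mathcal B_s(Q)}X(g)\gtrsim r_{d/s}(n),\qquad\text{where }X(g)=\sum_{i\text{ marked}}c_ig(\xi_i).$$

*Proof.* By scaling, take $Q=[0,1]^d$. Fix a nonzero $\psi\in\mathcal B_s(Q)$ such that $\nabla^s\psi$ is 1-Lipschitz with respect to $\|\cdot\|_\infty$. For a dyadic cube $R$ of level $k$, that is of side $2^{-k}$, let $\psi_R$ be $\psi$ rescaled to $R$. Let $k\le K=\lfloor(\log_2n)/d\rfloor$. Then
$$\mathbb EX(\psi_R)^2\asymp n2^{-kd},\qquad\mathbb EX(\psi_R)^4\lesssim(n2^{-kd})^2,$$
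so $\mathbb E\sum_R|X(\psi_R)|\gtrsim\sqrt{n2^{kd}}$, the sum being over level $k$.

By Cauchy–Schwarz, any random family containing at most a fraction $\delta$ of these cubes contributes $O(\sqrt{\delta n2^{kd}})$ to this expectation. Fix $\delta>0$ small enough. For any random family $\mathcal R_k$ that omits at most a fraction $\delta$ of level $k$, the function
$$g_k=2^{-ks}\sum_{R\in\mathcal R_k}\operatorname{sign}(X(\psi_R))\,\psi_R$$
then satisfies
$$|\nabla^sg_k|\le1,\qquad\mathbb EX(g_k)\gtrsim\sqrt n\,2^{k(d/2-s)}.\tag{6}$$
If $d<2s$, take $k=0$. If $d>2s$, take $k=K$. In both cases, keeping all cubes proves the lemma.

If $d=2s$, we add up the levels. Let $\Lambda=\sqrt{3K/\delta}$ and $Y_k=\nabla^s(g_0+\dots+g_{k-1})$, with $Y_0=0$. Define $\mathcal R_k$ inductively as the family of cubes of level $k$ on which $\sup|Y_k|\le\Lambda+1$. By induction, $|Y_k|\le\Lambda+2$ everywhere, for every $k$.

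On a cube of level $k$, the oscillation of $Y_k$ is at most $\sum_{j<k}2^{j-k}\le1$, and $\nabla^sg_k$ has mean zero. Thus $\int\langle Y_k,\nabla^sg_k\rangle\le1$, and by induction $\int|Y_k|^2\le3k$. On an omitted cube, $|Y_k|>\Lambda$ throughout. So the omitted fraction is at most $3k/\Lambda^2\le\delta$, and (6) holds at every level $k\le K$.

The function $g=(g_0+\dots+g_K)/(\Lambda+2)$ belongs to $\mathcal B_s(Q)$, and $\mathbb EX(g)\gtrsim\sqrt{nK}$. ∎

Let $Q=[\frac34,1]^m$ and $Q'=Q\times[\frac14,\frac12]$. Mark neuron $i$ if $(w_i,b_i)\in Q'$. The abstractions do not depend on the signs $c_i$. So, by Jensen's inequality over the unmarked signs, it suffices to bound from below the expected maximum of the sum over marked neurons. On both cubes, we have $|g|\le\frac14$ for $g\in\mathcal B_1$ and $|\nabla g|\le\frac14$ for $g\in\mathcal B_2$.

**Part (c).** Choose $a\in C_N$ with nonnegative coordinates. For $g\in\mathcal B_1(Q)$, the function $\varphi(w)=a\cdot w+g(w)/N$ belongs to $L_a$ and vanishes at $0$. It satisfies $\varphi(w_i)+b_i\ge0$ for marked $i$. The marked sum at $\pi(\varphi)$ is therefore $X(g)/N$ plus a centered term that does not depend on $g$. Lemma 3 gives the bound $r_m(n)/N$.

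**Part (d) and Theorem 2.** The term $r_m(n)/N$ follows from $D_N\subseteq P_N$. Let $\beta(t)=t^2/2$ for $|t|\le1$, and $\beta(t)=|t|-1/2$ otherwise. For $g\in\mathcal B_2(Q)$, put
$$\varphi(w)=\tfrac12\Big(g(w)+\sum_{j=1}^m\beta(w\cdot e_j)\Big).$$
Its gradient is Lipschitz and takes values in $B$, and its Hessian is positive semidefinite almost everywhere. Since $\varphi(0)=0$ and $\nabla\varphi(0)=0$, we get $\varphi\in F_\infty$ and $\varphi\ge0$. The marked sum at $\pi(\varphi)$ is thus $X(g)/2$ plus a centered term that does not depend on $g$. Lemma 3 gives the bound $r_{m/2}(n)$. The same two families of functions prove the lower bound of Theorem 2.

**Part (b).** It suffices to treat $\operatorname{zone}(G)$. For marked $i,j$, let
$$\Delta_{ij}=\max_{x\in B}\big(y_i(x)-y_j(x)\big),\qquad\alpha=\frac{\|w_i-w_j\|_1}{4m},\qquad t=b_i-b_j.$$
Both neurons vanish at $(-1,\dots,-1)$, and both are affine on $B/(4m)$. So $\Delta_{ij}\ge\max(0,\alpha+t)$, and
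$$\Delta_{ij}-\frac t2\ge\frac{\max(\alpha,|t|)}2\ge\frac{\|(w_i,b_i)-(w_j,b_j)\|_1}{16m}.$$
For $g\in\mathcal B_1(Q')$, the values $y_i=b_i/2+g(w_i,b_i)/(16m)$ therefore satisfy $y_i-y_j\le\Delta_{ij}$. They also lie in $[0,b_i]$, which is contained in the range of neuron $i$. By (1), they extend to a point of $\operatorname{zone}(G)$. Lemma 3 in dimension $m+1$ gives the bound $r_{m+1}(n)$. ∎

## E Proof of Proposition 4

Write $x=(t,x')$ and $h_i(x)=w_{i1}(t-\tau_i(x'))$, where
$$\tau_i(x')=-\theta_i\cdot(x',1),\qquad\theta_i=(w_{i2},\dots,w_{im},b_i)/w_{i1}\in\mathbb R^m.$$
Let $\delta=(2n)^{-1/m}$ and $\eta=\delta/(4mk)$. Call $i$ *good* if $w_{i1}\ge\frac12$, $\|\theta_i\|_1\le\frac12$, and $\|\theta_i-\theta_j\|_\infty\ge\delta$ for all $j\ne i$. Each $\theta_j$ has density at most $2^{-m}$. So, given neuron $i$, the last condition holds with probability at least $\frac12$. Hence each neuron is good with probability $\gtrsim1$.

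Fix a group $I$ of at most $k$ neurons, a good $i\in I$ and another $j\in I$. If some linear coefficient of $\tau_i-\tau_j$ is at least $\delta/(2m)$ in absolute value, then $|\tau_i-\tau_j|\le\eta$ on at most a fraction $2m\eta/\delta=1/(2k)$ of $[-1,1]^{m-1}$. Otherwise the constant coefficient is at least $\delta$ in absolute value, and $|\tau_i-\tau_j|\ge\delta/2>\eta$ on the whole cube. So the set $R_i$ of $x'$ such that $|\tau_i-\tau_j|>\eta$ for all $j\in I\setminus\{i\}$ has relative measure $\nu_i\ge\frac12$.

Fix a smooth $\chi$ supported in $(-\frac12,\frac12)$, with $|\chi''|\le1$ and $\chi(0)>0$. For good $i\in I$, put
$$\rho_i(t,x')=\frac{\mathbf 1_{R_i}(x')}{2\nu_i}\,\chi''\Big(\frac{t-\tau_i(x')}\eta\Big).$$
These functions are bounded by $1$ and have disjoint supports in $B$.

Let $\mu$ be the uniform law on $B$. For $x'\in R_i$, the constants, the coordinates of $x$ and the $y_j$ with $j\in I\setminus\{i\}$ are affine in $t$ on the segment $|t-\tau_i(x')|\le\eta/2$. Their integrals against $\rho_i\,d\mu$ therefore vanish, whereas $\int\rho_iy_i\,d\mu=w_{i1}\eta^2\chi(0)/4$.

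Consequently $\big(1+\sum_{i\in I\text{ good}}c_i\rho_i\big)\,d\mu$ is a probability measure. Under it, $x$ has mean $0$, and each $y_i$ with $i\in I$ has mean
$$y_i^*=\int y_i\,d\mu+\mathbf 1_{\{i\text{ good}\}}\,c_iw_{i1}\eta^2\chi(0)/4 .$$
This value does not depend on $I$, so $(0,y^*)\in M_k$. Finally,
$$\mathbb E\,U(M_k)\ge\mathbb E\sum_ic_iy_i^*\gtrsim n\eta^2\asymp n^{1-2/m}/k^2.\qquad∎$$
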